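# The Two-Term and Three-Term Hestenes–Stiefel Methods with Exact Global Line Search Fail on an Open Set of Polynomials and Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known examples in which the Hestenes–Stiefel (HS) method fails to converge are built around one carefully chosen orbit. They leave open the possibility that the method converges for almost every problem. We rule this out when the line search finds the global minimizer along each direction. In every dimension $n\ge 8$ there is a coercive polynomial of degree 14 on which the HS method, without truncation or restart, keeps $\|g_k\|\ge 1$ forever, from every starting point in the unit ball. The same is true for every polynomial of that degree with sufficiently close coefficients. The result also holds for the three-term HS methods of Zhang, Zhou, and Li and of Baluch, Salleh, and Alhawarat, and for these it tolerates a small fixed relative error in every line search. All steps satisfy the strong Wolfe conditions with a small sufficient-decrease constant. The proof replaces the periodic orbits of earlier examples by an itinerary that corrects its own errors.

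## 1. Introduction

Conjugate gradient (CG) methods are widely used for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

because they store only a few vectors. With $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, the HS method [1] is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}\,d_{k-1}. \tag{2}$$

We call the line search *exact* if $\alpha_k$ is a global minimizer of $f(x_k+\alpha d_k)$ over $\alpha>0$. Inexact searches commonly impose the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\qquad 0<\rho<\sigma<1. \tag{3}$$

Under exact searches, (2) coincides with the Polak–Ribière–Polyak (PRP) method [2] and with the three-term HS directions of Zhang et al. [3] and Baluch et al. [4].

Powell [5] showed that the PRP method can cycle among nonstationary points when each step goes to a local minimizer along the line. Dai [6] shortened the cycle and considered Wolfe steps. For the BFGS method, Mascarenhas [7] gave an example with exact searches and Dai [8] gave a polynomial example. Further quasi-Newton examples appeared recently [9, 10]. Convergence can be restored by truncating the CG parameter at zero, as Gilbert and Nocedal [11] did, or by modifying $y_{k-1}$ [3].

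Baluch et al. [4] asked why the unmodified three-term direction should have to be abandoned. They kept it, with a larger denominator, and stated global convergence for nonconvex functions [4, Theorem 6]. Their argument uses a truncated parameter, although their algorithm does not.

A single failing orbit does not fully answer their question. The examples in [5, 6] prescribe the iterates and then fit a function to them, and the unmodified methods work well in practice. One could therefore hope for convergence from almost every starting point, or after a small random perturbation of $f$. To our knowledge, no earlier example for these methods is known to survive perturbations of the function and the starting point.

We prove that failure occurs on an open set. For $n\ge8$, it persists under all sufficiently small changes of the starting point and of the objective, in the $C^2$ norm. The line search must be exact, or close to exact in the sense of Definition 1. Thus no generic convergence theorem holds in this setting, even for coercive polynomials, and Theorem 6 of [4] does not hold for the algorithm as stated there.

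Section 2 gives the formulas and the idea of the construction. Section 3.1 contains the proofs, and Section 3.2 discusses their scope. Section 4 concludes.

## 2. Motivation and Formulas

For $\mu\ge0$, put

$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}+\mu|g_k^Td_{k-1}|},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}+\mu|g_k^Td_{k-1}|}. \tag{4}$$

The choice $\mu=0$ gives the unmodified three-term method of [3], and $\mu>1$ gives the method of [4].

**Algorithm A.**

*Step 0.* Given $x_0$, set $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* If $k\ge1$, set $d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1}$.

*Step 3.* Find $\alpha_k>0$ by a line search and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4.* Increase $k$ by one and return to Step 1.

The last two terms of $d_k$ cancel in $g_k^Td_k$, so

$$g_k^Td_k=-\|g_k\|^2. \tag{5}$$

From Powell [5] we take the picture of iterates that move back and forth near a line, with gradients almost perpendicular to it. Suppose that $f$ has several wells along this line. Each iteration t ilts the search line slightly, which changes the lowest value that the line meets in each well. The exact search then moves to the lowest well.

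If the tilts are summable, these values converge, and all wells visited infinitely often must have the same limit. For a periodic order of visits this is a system of equations in the initial data, and one expects a perturbation to violate it. We therefore make some visits optional. A well that has become too low receives extra visits, which restore the balance. The order of visits then depends on the initial data much as the digits of a number do in a noninteger base [12].

The following model isolates this mechanism. It has seven wells, with positions $t_{-3}<\dots<t_3$ and gradients $\gamma_{-3},\dots,\gamma_3$. Let $G_{ij}=\gamma_i^T\gamma_j$. There is also a starting index $*$, with $t_{-1}<t_*<t_0$ and $\gamma_*=0$.

A *state* $(i,s,v)$ consists of an index $i$, a real number $s\ne0$, and values $v=(v_{-3},\dots,v_3)$. Well $j$ is *ahead* if $s(t_j-t_i)>0$. A *move with error* $\xi$ selects a well $j$ ahead such that

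$$v_j\le\min_{l\text{ ahead}}v_l+\xi|s|, \tag{6}$$

and passes to a state $(j,s^+,v^+)$ with

$$s^+=\frac{s(1+\xi')}{1-G_{ij}/G_{jj}},\qquad v_l^+=v_l-s^+\left[(t_l-t_j)\frac{G_{jl}}{G_{jj}}+\xi_l\right]. \tag{7}$$

Here $\xi'$ and the $\xi_l$ are arbitrary numbers in $[-\xi,\xi]$.

We now specify the data. Let $\delta>0$ be small, and set

$$\eta=\delta^{3/2},\quad T=1/\eta,\quad m=\tfrac76\delta+\eta,\quad C_+=100,\quad C_-=99.75,\quad \lambda_\pm=1/C_\pm,$$

$$\nu_3=\tfrac{22}3\delta-90\eta,\qquad \nu_2=\nu_3+2m+\tfrac{11}6\delta,\qquad \nu_1=\nu_2+2m.$$

Define symmetric $3\times3$ matrices $M$ and $N$ by

$$M=\begin{pmatrix}1/\delta&3&2+m-\delta\\3&1/\delta&2+m\\2+m-\delta&2+m&1\end{pmatrix},$$

$$N_{11}=16,\qquad N_{12}=10,\qquad N_{22}=6,\qquad N_{3j}=(3-j)M_{3j}+\nu_j.$$

For $i,j\in\{1,2,3\}$, let

$$\begin{gathered}t_0=0,\qquad t_{\pm j}=\pm\lambda_\pm(T+j),\qquad G_{00}=1,\qquad G_{0,\pm j}=\frac1{T+j},\\ G_{\pm i,\pm j}=\lambda_\pm M_{ij},\qquad G_{i,-j}=\frac{\lambda_++\lambda_--\lambda_+\lambda_-N_{ij}}{t_i-t_{-j}},\end{gathered} \tag{8}$$

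and extend $G$ by symmetry.

As $\delta\to0$, the smallest eigenvalue of $M$ tends to 1, while the entries of $G$ outside its three diagonal blocks are $O(\eta)$. Hence, for small $\delta$, the matrix $G$ is positive definite and is the Gram matrix of seven nonzero vectors in $\mathbb R^7$. Moreover, $G_{ij}\ne G_{jj}$ for $i\ne j$, so (7) is well defined.

Each group of three wells reverses the direction of travel and keeps its own three values in balance. Well 0 keeps the two groups in balance with each other.

## 3. Results and Discussion

We first show that the model can never escape. We then show that Algorithm A follows the model.

### 3.1. Global Convergence Properties

**Definition 1.** A step is *$\varepsilon$-exact* if $|g_{k+1}^Td_k|\le\varepsilon|g_k^Td_k|$ and

$$f(x_k)-f(x_{k+1})\ge(1-\varepsilon)\Big[f(x_k)-\min_{\alpha>0}f(x_k+\alpha d_k)\Big].$$

Exact steps are $\varepsilon$-exact for every $\varepsilon\ge0$.

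A *sweep* of the model starts at well $\mp3$, with $s$ of sign $\pm$, and ends on arrival at well $\pm3$. The first sweep starts at $*$ with $s>0$. Define the *heights*

$$C_\pm(v_{\pm j}-v_0)/|s|,\qquad j=1,2,3.$$

During a sweep, the group being approached is the *front* and the other group is the *rear*. We write $h_j$ for the front heights, $h'_j$ for the rear heights, and $C$ for the constant $C_\pm$ of the front. Put

$$X=h_1-h_2,\qquad Y=h_2-h_3,\qquad u=-h_3,$$

and define $X',Y'$ in the same way from the rear heights. We also use

$$\begin{aligned}\Sigma&=(4h_1-8h_2+5h_3)+(4h'_1-8h'_2+5h'_3)\\&=h_3+h_3'+4(X-Y)+4(X'-Y'),\end{aligned} \tag{9}$$

which is unchanged when front and rear are exchanged.

Let $\mathcal K$ be the compact polygon in the $(X,Y)$ plane given by

$$-2.9\le X\le3,\qquad Y\le-0.1,\qquad Y-X/3\ge-1.9,\qquad X-Y\ge-0.8. \tag{10}$$

The state at the start of a sweep is *regular* if

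$$(X,Y)\in\delta\mathcal K,\quad |X'+2|,|Y'+2|\le20\delta,\quad -0.9\le u\le1.3,\quad 98.8\le\Sigma\le99.4. \tag{11}$$

In Lemmas 2–4, $\delta$ is sufficiently small, moves have error $\xi=\delta^2$, and the constants in $O(\cdot)$ are absolute.

**Lemma 2.** *From a regular state, the model possibly visits well 0, then visits one or both of the front wells 1 and 2, and then reaches front well 3, where $s$ changes sign. Before each move from a well $i\neq *$,*

$$c\delta|s|\le v_i-\min_{l\text{ ahead}}v_l\le c^{-1}|s|, \tag{12}$$

*with an absolute constant $c>0$.*

*Let $c_0,c_1,c_2\in\{0,1\}$ indicate the visits to well 0 and to front wells 1 and 2. Let $e^\ell$ be the factor by which $|s|$ changes in the sweep, and put $B=(2M_{31}-M_{32},\,M_{32})$. Up to errors $O(\delta^2)$, the sweep has the following effect, before front and rear are exchanged:*

$$\ell=\delta(3c_1+2c_2-\tfrac{19}6)+(c_0-1)\eta, \tag{13}$$

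$$\Delta(X,Y)=\delta c_1(3,1)+\delta c_2(3,2)-B, \tag{14}$$

$$\Delta(X',Y')=B-\delta(4,\tfrac{13}6)+2c_0\eta(1,1), \tag{15}$$

$$\Delta\log\Sigma=-\ell-90\eta/\Sigma. \tag{16}$$

*The next sweep starts with*

$$u^{\rm next}=C-\Sigma-u-c_0+O(\delta). \tag{17}$$

*Proof.* By (7), a move divides all heights by $|s^+/s|$ and then adds increments to them. Substituting (8) gives the following increments, up to $O(\delta^2)$. The last row assumes that $s$ has just changed sign, and the other rows assume that it has not.

| Arrival at | Increment of $h_j$ | Increment of $h'_j$ |
|---|---|---|
| well 0 | $-1$ | $+1$ |
| front well $i=1,2$ | $-\delta[C+(j-i)M_{ij}]$ | $\delta[C-N_{ij}]$ |
| front well 3 | $C-(3-j)M_{3j}$ | $-C+N_{3j}$ |

Since $\delta\eta$ and $\eta^2$ are $O(\delta^2)$, the ratios $s^+/s$ are as follows, to the same accuracy.

| Move | $s^+/s$ |
|---|---|
| rear 3 to well 0 | $1+\eta$ |
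| rear 3, $*$, or 0 to front 1 or 2 | $1$ |
| front 1 to front 2 | $1+3\delta$ |
| front 1 to front 3 | $-(1-m+\delta)$ |
| front 2 to front 3 | $-(1-m)$ |

A sweep from $*$ will always be started with $u=1/2$, so that it does not visit well 0. We include this in the meaning of a regular state at $*$.

We follow the sweep. By (9) and (11),

$$h'_3=\Sigma+u+O(\delta), \tag{18}$$

so all rear heights exceed 90. The front heights are $-u+O(\delta)$. The first move therefore goes to well 0 or to the front, and (12) holds. Also,

$$c_0=1\ \Rightarrow\ u\le O(\delta),\qquad c_0=0\ \Rightarrow\ u\ge-O(\delta). \tag{19}$$

After a visit to well 0, the front heights are $-u-1+O(\delta)\le-0.1+O(\delta)$, so (12) holds there too. This visit changes $X$ and $Y$ by only $O(\delta^2)$.

Because $Y\le-0.1\delta$, the front is not entered at well 3. Entry at well 1 requires $X\le O(\delta^2)$, and entry at well 2 requires $X\ge-O(\delta^2)$. Up to $O(\delta^2)$, arrival at well 1 adds $\delta(3,1)$ to $(X,Y)$, and arrival at well 2 adds $\delta(3,2)$. To that accuracy, (10) gives:

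- at well 1, $h_1-h_2=X+3\delta\ge0.1\delta$;
- at well 2, entered directly, $h_2-h_3=Y+2\delta\ge0.1\delta$;
- at well 2, entered from well 1, $h_2-h_3=Y+3\delta\ge0.1\delta$.

Here $X,Y$ are the values at the start of the sweep. This proves the order of visits and the lower bound in (12). The upper bound holds because all heights are bounded.

The second table gives $\ell=\delta(3c_1+2c_2-2)-m+c_0\eta+O(\delta^2)$, which is (13). The pair $(X,Y)$ is $O(\delta)$ until the final increment $-B$ is added, so the divisions affect it only by $O(\delta^2)$. This gives (14).

The rear pair equals $(-2,-2)+O(\delta)$ until the final increment. The divisions therefore add $2\ell$ to each of its coordinates. The visits to wells 1 and 2 add $-6\delta c_1-4\delta c_2$ to each. These contributions sum to $-4\delta-2m+2c_0\eta$. The final increment is $B+(\nu_1-\nu_2,\nu_2-\nu_3)$, and (15) follows.

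In $\Sigma$, the terms $\pm1$ and the terms containing $C$ in the first table cancel. For $i=1,2$, the vectors $((j-i)M_{ij}+N_{ij})_j$ equal $(16,13,8)$ and $(7,6,4)$, up to $O(\delta)$. Both are orthogonal to $(4,-8,5)$, so these increments change $\Sigma$ by $O(\delta^2)$. The increment at well 3 adds $4\nu_1-8\nu_2+5\nu_3=-90\eta$. This gives (16).

Finally, $h_3'$ changes by $c_0-C+O(\delta)$. Together with (18), this gives (17). □

The next lemma shows that each group of three wells stays in balance.

**Lemma 3.** *If two consecutive sweeps start from regular states, then the following sweep starts with $(X,Y)\in\delta\mathcal K$.*

*Proof.* Let $c_1,c_2$ refer to the first sweep and $\tilde c_0$ to the second. By (14) and (15), the front pair of the first sweep changes over the two sweeps by

$$\delta\big(3c_1+3c_2-4,\ c_1+2c_2-\tfrac{13}6\big)+2\tilde c_0\eta(1,1)+O(\delta^2). \tag{20}$$

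At well 1, the choice between wells 2 and 3 is governed by the sign of $Y+\delta$. Now measure $X,Y$ in units of $\delta$. Up to errors $O(\delta^{1/2})$ in both the conditions and the translations, there are three cases.

| Case | $(c_1,c_2)$ | Condition | Translation |
|---|---|---|---|
| (a) | $(0,1)$ | $X\ge0$ | $(-1,-1/6)$ |
| (b) | $(1,1)$ | $X\le0,\ Y\le-1$ | $(2,5/6)$ |
| (c) | $(1,0)$ | $X\le0,\ Y\ge-1$ | $(-1,-7/6)$ |

We check the inequalities (10).

- $X$ and $Y$ increase only in case (b), after which $X\le2$ and $Y\le-1/6$.
- $Y-X/3$ increases by $1/6$ in cases (a) and (b). In case (c), it starts at or above $-1$ and decreases by $5/6$.
- $X-Y$ increases by at least $1/6$ in cases (b) and (c). In case (a), it starts at or above $0.1$ and decreases by $5/6$.
- After case (a) or (b), $X\ge-1$. Case (c) starts with $X\ge Y-0.8\ge-1.8$ and ends with $X\ge-2.8$.

After the translation, every inequality in (10) holds with slack at least $1/15$. This slack absorbs the errors. □

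**Lemma 4.** *There are a vector $v^0\in\mathbb R^7$ and a constant $K=K(\delta)$ with the following property. Start from $(*,s_0,v)$, where $s_0>0$ and $\|v/s_0-v^0\|_\infty\le\xi$. For every sequence of moves, all sweeps start from regular states and*

$$\sum_k|s_k|\le Ks_0. \tag{21}$$

*Proof.* Choose $v^0$ so that, with $s=1$,

$$(X,Y)=\delta(1,-1),\quad (X',Y')=\delta(5,\tfrac76)-B,\quad u=\tfrac12,\quad \Sigma=99.1.$$

The point $(1,-1)$ is interior to $\mathcal K$, so the initial state is regular. By (15), the second sweep starts with $(X,Y)=\delta(1,-1)+O(\delta^2)$.

Lemma 3 propagates the first condition in (11), and (14) propagates the second. It remains to control $u$ and $\Sigma$. The estimates below are applied inductively, up to the first state that is not yet known to be regular.

Put $p=100-\Sigma$, so that the required range is $0.6\le p\le1.2$. A *round* is a sweep to the right followed by a sweep to the left. Let $c^+$ and $c^-$ be the values of $c_0$ in these two sweeps.

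*Part 1: control of $u$.* Let $u$ be the value at the start of a round. By (16) and (17), the second sweep of the round starts with

$$u'=p-u-c^++O(\delta),$$

and the next round starts with

$$u''=u+c^+-c^--\tfrac14+O(\delta). \tag{22}$$

Suppose $|u|\le0.9$. By (19), $u+c^+$ lies in $[0,1]$ up to $O(\delta)$. Hence $-0.9\le u'\le1.3$ and $u''\le0.9$.

If $c^-=0$, then $u''\ge-1/4-O(\delta)$. If $c^-=1$, then (19) gives $u+c^+\ge p-O(\delta)$, so $u''\ge-0.65-O(\delta)$. Thus $|u''|\le0.9$ in both cases.

*Part 2: frequency of visits to well 0.* Consider $q\le1/\delta$ consecutive rounds, and let $V=\sum(c^++c^-)$. Summing (22) gives

$$\sum c^+-\sum c^-=q/4+O(1). \tag{23}$$

If $p\ge1.1$ throughout, then $u'\ge0.1-O(\delta)$, so $c^-=0$ in every round. Therefore

$$V=q/4+O(1). \tag{24}$$

Suppose instead that $p\le0.7$ throughout. By (23), at least $q/4-O(1)$ rounds have $(c^+,c^-)=(1,0)$. In such a round, (19) gives $u+1\le p+O(\delta)$, so $u\le-0.3+O(\delta)$. By Part 1, the preceding round had $c^-=1$. Hence $\sum c^-\ge q/4-O(1)$, and (23) yields

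$$V\ge3q/4-O(1). \tag{25}$$

*Part 3: control of $\Sigma$.* By (20), the quantity $\frac43X-Y$ of a front group changes over two sweeps by

$$\delta(3c_1+2c_2-\tfrac{19}6)+\tfrac23\tilde c_0\eta+O(\delta^2).$$

This quantity is $O(\delta)$ at the start of every sweep. Sum its changes, for both groups, over $q\le1/\delta$ rounds. The sums telescope, and we obtain

$$\sum\delta(3c_1+2c_2-\tfrac{19}6)=-\tfrac23\eta V+O(\delta).$$

It follows from (13) that

$$\sum\ell=\eta(V/3-2q)+O(\delta). \tag{26}$$

By (16), $\Sigma$ changes by only $O(\delta^{1/2})$ over any such stretch of rounds.

Divide the rounds into blocks of length $q=\lfloor1/\delta\rfloor$. Over one block, (16) and (26) give

$$\Delta\log\Sigma=q\eta\left[2-\frac V{3q}-\frac{180}\Sigma+O(\delta^{1/2})\right]. \tag{27}$$

In the regular range, $1.81<180/\Sigma<1.83$. There are three possibilities.

- If the block starts with $p\ge1.13$, then (24) applies. The bracket in (27) is positive, so $p$ decreases over the block.
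- If it starts with $p\le0.67$, then (25) applies. The bracket is negative, so $p$ increases over the block.
- Otherwise, $p$ starts in $(0.67,1.13)$.

In all cases $p$ moves by $O(\delta^{1/2})$. By induction, every block starts with $p\in[0.65,1.15]$, and $p$ remains in $[0.6,1.2]$ within the block. Hence all sweeps start from regular states.

Finally, $V\le2q$, so (26) shows that $|s|$ is multiplied by at most $e^{-q\eta}$ in each block. A block has at most $8q$ moves, and the ratios $|s^+/s|$ are bounded. This proves (21). □

We now fix $\delta$ and realize the model by a polynomial. From here on, constants may depend on $\delta$ and $n$.

Let $n\ge8$, write $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$, and regard the $\gamma_j$ as vectors in $\mathbb R^{n-1}$. Put

$$W(t)=\prod_{j=-3}^3(t-t_j)^2.$$

Choose $t_*\in(t_{-1},t_0)$ with $W'(t_*)=0$. Let $\gamma(t)$ be the vector polynomial of degree at most 7 with $\gamma(t_j)=\gamma_j$ and $\gamma(t_*)=0$. Let $\Phi$ be the polynomial of degree at most 8 with $\Phi(t_j)=v^0_j$, $\Phi(t_*)=0$, and $\Phi'(t_*)=-1$. Define

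$$F_\tau(t,w)=W(t)+\gamma(t)^Tw+\|w\|^{14}+\tau\Phi(t). \tag{28}$$

The leading form $t^{14}+\|w\|^{14}$ is positive definite. We can therefore fix a closed ball $\mathcal B$, containing the points $(t_j,0)$ in its interior, outside which $F_0$ and all sufficiently close polynomials of degree 14 exceed $W(t_*)+1$.

For small $r>0$, we consider functions $f\in C^2(\mathbb R^n)$ such that

$$\|f-F_0\|_{C^2(\mathcal B)}\le r,\qquad f\ge W(t_*)/2\ \text{ outside }\mathcal B. \tag{29}$$

A line $w=a+bt$ is *close* if $\|a\|,\|b\|\le r$. On such a line, put $\phi(t)=f(t,a+bt)$.

Fix small disjoint closed intervals $I_j$, centered at $t_j$ and not containing $t_*$, on which $W''>0$. There is $\kappa>0$ such that, for all small $r$, we have $\phi''\ge\kappa$ on each $I_j$ and $\phi\ge\kappa$ outside their union. On $I_j$, the function $\phi$ has a unique minimizer $\hat t_j=t_j+O(r)$. Denote its value by $v_j(a,b)=O(r)$.

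When the first coordinate $D_k$ of $d_k$ is nonzero, write $d_k=D_k(1,b_k)$ and let $w=a_k+b_kt$ be the search line. Put

$$s_k=\|g_k\|^2/D_k.$$

By (5), the derivative of $\phi$ along this line at $x_k$ is $-s_k$.

**Lemma 5.** *Assume (29) with $r$ small. Suppose that line $k$ is close, $|s_k|\le r$, and $g_k=(0,\gamma_i)+O(r)$, where $i$ is a well or $*$. Suppose also that step $k$ is $\varepsilon$-exact with $(1+\mu)\varepsilon\le r$, and that the first coordinate of $x_{k+1}$ lies in $I_j$, where $j\ne i$.*

*Then $g_{k+1}=(0,\gamma_j)+O(r)$, with a constant independent of the one assumed for $g_k$. Moreover, $D_{k+1}\ne0$, and the coefficients of the line change by $O(|s_k|)$. If line $k+1$ is close, then $s$ and $v$ change according to (7), with errors $O(r)$.*

*Proof.* Let $t^+$ be the first coordinate of $x_{k+1}$. Since $|\phi'(t^+)|\le\varepsilon|s_k|$ and $\phi''\ge\kappa$ on $I_j$, we have $x_{k+1}=(t_j,0)+O(r)$. The first assertion follows from $\nabla F_0(t_j,0)=(0,\gamma_j)$.

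Write $g_{k+1}^Td_k=-e\|g_k\|^2$, where $|e|\le\varepsilon$. By (4) and (5),

$$\beta_{k+1}D_k=\frac{g_{k+1}^Ty_k}{s_k(1-e+\mu|e|)}=\frac{G_{jj}-G_{ij}+O(r)}{s_k},\qquad \theta_{k+1}=O(r).$$

Consequently,

$$d_{k+1}=\beta_{k+1}D_k(1,b_k)-(0,\gamma_j)+O(r). \tag{30}$$

Since $G_{jj}\ne G_{ij}$, the first coordinate of (30) gives $D_{k+1}\ne0$ and

$$s_{k+1}=\frac{G_{jj}\,s_k}{G_{jj}-G_{ij}}\,(1+O(r)).$$

The remaining coordinates, and the fact that both lines pass through $x_{k+1}$, give

$$b_{k+1}-b_k=-s_{k+1}\big(\gamma_j/G_{jj}+O(r)\big),\qquad a_{k+1}-a_k=-t^+(b_{k+1}-b_k). \tag{31}$$

By the implicit function theorem and $\phi'(\hat t_l)=0$, the function $v_l$ is $C^1$ on the convex set of close lines, with

$$\nabla_av_l=\nabla_wf(\hat t_l,a+b\hat t_l)=\gamma_l+O(r),\qquad \nabla_bv_l=t_l\gamma_l+O(r).$$

Integrating along the displacement (31) shows that $v_l$ changes by

$$-s_{k+1}\big[(t_l-t_j)G_{jl}/G_{jj}+O(r)\big],$$

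as required. □

**Theorem 6.** *Let $n\ge8$. There are a polynomial $F$ on $\mathbb R^n$ of degree 14 with positive definite leading form, a closed ball $\mathcal B$, and positive constants $r_0,\varepsilon_0,\rho_0$ with the following property.*

*Let $\|x_0\|\le1$, and let $f\in C^2(\mathbb R^n)$ satisfy*

$$\|f-F\|_{C^2(\mathcal B)}\le r_0,\qquad \{x:f(x)\le f(x_0)\}\subset\mathcal B. \tag{32}$$

*Run Algorithm A with any $\mu\ge0$ and any $\varepsilon$-exact steps, where $(1+\mu)\varepsilon\le\varepsilon_0$. Then*

$$\|g_k\|\ge1\qquad\text{for all }k\ge0.$$

*Every step satisfies (3) whenever $\rho\le\rho_0$ and $\sigma\ge\varepsilon$. For all $\|x_0\|\le1$, condition (32) holds for every polynomial of degree 14 whose coefficients are sufficiently close to those of $F$.*

*Proof.* We first work in the coordinates of (28). Fix $r$ so small that the errors in Lemma 5 are at most $\xi$, and the gradients $g_{k+1}$ there have norm at least $\frac12\min_j\|\gamma_j\|$. Next, fix $\tau>0$ sufficiently small in terms of $r$.

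For $f=F_\tau$ and $x_0=(t_*,0)$, we have $g_0=(-\tau,0)$. The first search line is the $t$-axis, $s_0=\tau$, and

$$v_j=\min_{I_j}(W+\tau\Phi)=\tau v_j^0+O(\tau^2).$$

These quantities depend continuously on $(f,x_0)$. Thus, on a neighborhood of $(F_\tau,(t_*,0))$,

$$\|v/s_0-v^0\|_\infty\le\xi,\qquad \tfrac\tau2\le s_0,\|g_0\|\le2\tau,\qquad \|a_0\|,\|b_0\|\le\tau.$$

On a small enough neighborhood, the level set condition in (32) also gives (29).

We show by induction that the iterations are moves with error $\xi$. Suppose this holds up to $x_k$, which corresponds to the index $i$. By Lemmas 4 and 5, $s_k$, $a_k$, and $b_k$ are $O(\tau)$, uniformly in $k$. In particular, line $k$ is close.

Let $v_{\min}$ be the smallest value among the wells ahead. The search ray crosses the intervals of all wells ahead and misses those of the wells behind. For $k\ge1$, (12) gives

$$v_{\min}\le v_i-c\delta|s_k|. \tag{33}$$

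Hence $v_{\min}$ is the minimum of $f$ on the ray. This is also true for $k=0$.

For $k\ge1$, the bound $\phi''\ge\kappa$ on $I_i$ gives $0\le f(x_k)-v_i\le s_k^2/(2\kappa)$. By (12), $f(x_k)-v_{\min}=O(|s_k|)$. For $k=0$, this difference is $O(s_0/\tau)$. Definition 1 therefore gives

$$f(x_{k+1})\le v_{\min}+O(\varepsilon/\tau)|s_k|.$$

Choose $\varepsilon_0\le r$ so that the last term is at most $\min\{\xi,c\delta/2\}|s_k|$. Then $f(x_{k+1})<\kappa$, and $f(x_{k+1})<v_i$ if $k\ge1$. So the first coordinate of $x_{k+1}$ lies in $I_j$ for a well $j$ ahead, and this well satisfies (6).

Lemma 5 now applies. The new line has coefficients $O(\tau)$, so it is close and (7) holds. This completes the induction, and shows that

$$\|g_k\|\ge\tfrac12\min\{\tau,\ \min\nolimits_j\|\gamma_j\|\}>0.$$

By (33), $f(x_k)-f(x_{k+1})\ge c\delta|s_k|/2$ for $k\ge1$. The same holds for $k=0$, because the first decrease is close to $W(t_*)$. On the other hand, $-\alpha_kg_k^Td_k\le|s_k|\operatorname{diam}\mathcal B$. This proves (3) with $\rho_0=c\delta/(2\operatorname{diam}\mathcal B)$.

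Algorithm A, Definition 1, and (3) are invariant under translation and dilation of $x$ and under multiplication of $f$ by a positive constant. These operations turn a small ball around $(t_*,0)$ into the unit ball and raise the gradient bound to 1. The last assertion follows from the choice of $\mathcal B$. □

**Corollary 7.** *Let $n\ge8$. Consider the HS method, the PRP method, or Algorithm A with any $\mu\ge0$, with exact line searches and without truncation or restart.*

*(i) There is a nonempty open set of coercive polynomials of degree 14 on which $\|g_k\|\ge1$ for all $k$, from every starting point in the unit ball.*

*(ii) Every coercive $f\in C^2(\mathbb R^n)$ has a compactly supported $C^2$ perturbation, arbitrarily small in the $C^1$ norm, after which $\inf_k\|g_k\|>0$ from every starting point in some open ball.*

*Proof.* Under exact searches, $g_k^Td_{k-1}=0$ and $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2$. All the listed methods therefore coincide, and (i) follows from Theorem 6.

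For (ii), assume $\min f=f(0)=0$. For small $\omega>0$, choose a smooth function $\chi$ with $0\le\chi'\le3$, such that $\chi(z)=0$ for $z\le\omega$ and $\chi(z)=z$ for $z\ge2\omega$. Then $\chi\circ f$ is nonnegative and vanishes near the origin. By compactness, $\sup_{f\le2\omega}\|\nabla f\|\to0$ as $\omega\to0$. Hence $\chi\circ f-f\to0$ in $C^1$.

Choose a smooth nondecreasing function $\psi$ that has slope 1 on $(-\infty,1+\max_{\mathcal B}F]$ and vanishes for large arguments. Then $\psi\circ F$ is nonpositive and compactly supported. Put

$$\tilde f(x)=\chi(f(x))+A\,\psi(F(x/R)).$$

First take $R>0$ so small that $\chi\circ f$ vanishes on the support of the second term. Then take $A>0$ as small as required. After rescaling and adding a constant, $\tilde f$ equals $F$ on $\mathcal B$ and satisfies (32). Theorem 6 applies whenever $\|x_0\|\le R$. □

### 3.2. Numerical Discussion

The results concern exact arithmetic, and no computation is used in their proofs. We have not estimated $r_0$, $\varepsilon_0$, or $\rho_0$, and the construction makes them very small. In particular, the theorem does not cover the value $\rho=0.1$ used in the experiments of [4]. The slopes $s_k$ decay geometrically, so a line search in fixed precision would eventually be unable to satisfy Definition 1. There is thus no conflict with the good numerical performance reported there.

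The global character of the line search is used essentially, because comparing distant wells is what corrects the errors. We make no claim about searches that stop at the first local minimizer, or about dimensions below eight.

The polynomials in Theorem 6 satisfy both assumptions of [4]: the level set is bounded, and the gradient is Lipschitz on a convex neighborhood of it. Algorithm A also has the sufficient descent property (5) and takes Wolfe steps. These ingredients do not imply convergence, even after a null set of polynomials and starting points is discarded. The extra term $\mu|g_k^Td_{k-1}|$ cannot prevent the failure, since it becomes negligible when the line search is accurate.

## 4. Conclusion

With exact global line searches and $n\ge8$, the untruncated and unrestarted HS and PRP methods fail on an open set of coercive polynomials and starting points. The three-term methods given by (4) fail on the same set, and continue to fail under sufficiently small relative errors in the line search. In this setting, a convergence guarantee for almost every problem already requires a change to the method, such as the safeguards in [3, 11].
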